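# Polarization of multiple-access channels with arbitrary memory

Claude

*Autonomous unpublished manuscript*

**Abstract.** The polarization theorem of Şaşoğlu, Telatar and Yeh is extended to multiple-access channels with arbitrary memory and discrete output, for users who share a uniformly random interleaver. It is shown that at block length $n$ the receiver's posterior for a synthetic input is, on average, within $O(n^{-c})$ of that of one of the five extremal channels. The constants depend only on the input alphabet. Which extremal occurs is decided by a state that depends on the inputs and the output, but not on the interleaver. Such a state is unavoidable in general. It is constant if the outputs are conditionally independent and each input interacts with at most $n^{1/5}$ inputs. For these channels, polar codes come within $O(n^{-c})$ of the uniform sum rate with block error probability $O(\exp(-n^\beta))$, for any $\beta<1/2$ and with constants depending also on $\beta$. The polarization statements hold over every finite Abelian group. No efficient decoder is claimed.

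## I. Introduction

Arıkan's transform [1] turns independent uses of a binary channel into channels of which nearly all are close to noiseless or close to useless. Şaşoğlu, Telatar and Yeh [2] showed that if both users of a memoryless multiple-access channel (MAC) apply it over a prime field, the same happens with five limiting channels in place of two. In this note we ask what remains of their theorem when nothing is assumed about the dependence between channel uses.

The memoryless theory has been extended to many users and to Abelian groups [3]–[5]. For one user and a prime alphabet, the unpolarized fraction decays as a power of the block length [6]–[9]. Permutations have been used to handle independent but non-identical inputs [10], [11]. For channels with memory, the closest result is that of Şaşoğlu and Tal [12], who prove polarization for stationary $\psi$-mixing processes with $\psi_0<\infty$ and show that a periodic process may fail to polarize. Finite-state models are treated further in [13]. A polynomial gap to capacity for hidden Markov noise is obtained, with a modified construction, in [14]. Each of these results restricts the memory.

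We assume no stationarity, ergodicity or mixing, and instead place one random interleaver before the transform. We will see that every channel then polarizes at a polynomial rate, uniformly in the channel, to extremals selected by a state of small entropy. For memoryless channels the interleaver has no effect and the state is constant, so the polarization theorem of [2] follows with a polynomial rate.

The main obstacle was identified in [12]: two dependent inputs may be erased together, and then combining them gains nothing. We show that under a random pairing, a small entropy gain forces almost all symbols of a word to be governed by one common subgroup, with a loss that is *linear* in the gain. This makes a potential function contract.

Several tools are borrowed. The pinning argument is from [15], [16]. The one-letter stability inequality is due to Green, Manners and Tao [17], and inequalities of this type were applied to Reed–Muller codes in [18]. Square-root potentials appear in [6]–[8]. We apply ours to the slopes of a convex envelope, in the manner of a Harder–Narasimhan polygon.

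## II. Preliminaries

Let $G$ be a nontrivial finite Abelian group and $n=2^\ell$. A *source* is any pair $(X,Y)$ with $X\in G^n$ and $Y$ discrete. For a MAC, $G$ is the product of the users' alphabets, $X$ is uniform, and $Y$ is the output of the whole block.

Logarithms are natural. The letters $C,c$ denote positive constants that depend only on $G$ and may change from line to line. Our bounds are trivial for bounded lengths, so lengths are assumed large. We write $u_A$ for the uniform law on $A$, and $\|\cdot\|$ for the $L_1$ norm of measures. For a discrete random variable $A$, $p(A\mid\mathcal F)$ is the conditional probability of its realized value.

For a word $x$ of even length put
$$x^-=(x_1-x_2,\;x_3-x_4,\dots),\qquad x^+=(x_2,x_4,\dots),$$
and define $x^s$ for a string of signs $s$ by iteration. Strings of equal length are ordered lexicographically, with $-$ before $+$. Write $x_\pi=(x_{\pi(1)},x_{\pi(2)},\dots)$.

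Let $\pi$ be a uniform permutation independent of $(X,Y)$, and let $U_1,\dots,U_n$ list the symbols $(X_\pi)^s$, $s\in\{-,+\}^\ell$, in order. This is the transform of [2] applied to $X_\pi$, and it acts on each user's input separately. Let $\mu_i$ be the conditional law of $U_i$ given $(Y,\pi,U^{i-1})$.

**Definition 1.** A source is *$r$-local* if $X$ is uniform and $Y=(Y_a)$ is a finite family with the following properties. The $Y_a$ are conditionally independent given $X$, and the law of $Y_a$ depends only on the inputs in a set $\partial a$. For every $j$, the neighborhood $\{j\}\cup\bigcup_{\partial a\ni j}\partial a$ has at most $r$ elements.

Memoryless channels are $1$-local. Time-varying intersymbol interference of range $b$ is $O(b)$-local, in any geometry of bounded dimension with $b$ replaced by the size of a neighborhood. A memoryless two-user MAC with an arbitrary fixed offset between the users is $3$-local.

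For independent $A\sim\alpha$ and $A'\sim\alpha'$ on $G$, let $\alpha\ominus\alpha'$ be the law of $A-A'$. The Ruzsa distance is
$$d(\alpha,\alpha')=H(\alpha\ominus\alpha')-\tfrac12H(\alpha)-\tfrac12H(\alpha').$$
It is nonnegative, symmetric, and satisfies the triangle inequality. By [17, Proposition 1.3], if $d(\alpha,\alpha')$ is below an absolute constant, then $d(\alpha,u_K)\le12\,d(\alpha,\alpha')$ for some subgroup $K$. Define
$$D_K(\alpha):=2d(\alpha,u_K)=H(A\bmod K)+\bigl[\log|K|-H(A\mid A\bmod K)\bigr].$$
Both terms are nonnegative, and their sum is at most $\log|G|$. We use the following facts.

- (D1) For all $\alpha,\alpha'$ there is a $K$ with $D_K(\alpha)\le C\,d(\alpha,\alpha')$.
- (D2) $|H(\alpha)-\log|K||\le D_K(\alpha)$, and $D_K(\alpha\ominus\alpha')\le D_K(\alpha)+2D_K(\alpha')$.
- (D3) $D_K(\alpha)+D_{K'}(\alpha)\ge\log2$ if $K\ne K'$.
- (D4) $E\|\alpha-u_{A+K}\|\le C\sqrt{D_K(\alpha)}$.
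- (D5) $H(\alpha)$ and $D_K(\alpha)$ are Hölder continuous in $\alpha$ with exponent $1/2$.

Here (D1) is the cited result together with boundedness. Fact (D2) follows from the definition, from $H(A-A')\ge H(A)$, and from subadditivity modulo $K$. Fact (D3) follows from the triangle inequality. For (D4), conditioning $\alpha$ on $A+K$ moves it by at most $-2\log\alpha(A+K)$, and Pinsker's inequality applies within the coset. Fact (D5) is elementary.

## III. Polarization

Our main result is the following.

**Theorem 2.** *For every source and every $0\le k\le\ell$ there are subgroups $K_1,\dots,K_n$ of $G$ such that*

*(i) each $K_i$ is a function of $(X,Y)$ alone;*

*(ii) $K_i$ is constant in $i$ on each of the $2^k$ consecutive intervals of length $n2^{-k}$;*

*(iii)* $\displaystyle\frac1n\sum_{i=1}^nE\|\mu_i-u_{U_i+K_i}\|\le C\,2^{-ck}.$

*If the source is $r$-local with $r\le n^{1/5}$, the $K_i$ can be taken non-random.*

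We call $(K_1,\dots,K_n)$ the *state*. It takes at most $C^{2^k}$ values, however large $n$ is.

Now let $G=\mathbb F_q^2$ with $q$ prime. For $(A',A'')\sim\alpha$ put
$$\kappa(\alpha)=(1,1,2)-\bigl(H(A'|A''),\,H(A''|A'),\,H(A',A'')\bigr)/\log q.$$
For a given interleaver, the synthetic MAC $P_i\colon U_i\to(Y,U^{i-1})$ has the triple of mutual informations $\mathcal K(P_i)=E[\kappa(\mu_i)\mid\pi]$ studied in [2]. As $K$ ranges over the subgroups, $\kappa(u_K)$ ranges over
$$M=\{(0,0,0),(0,1,1),(1,0,1),(1,1,1),(1,1,2)\}.$$

**Corollary 3.** *For every two-user MAC over $\mathbb F_q$ with discrete output, the state of Theorem 2 with $k=\ell$ satisfies*
$$\frac1n\sum_iE\bigl|\mathcal K(P_i)-E\kappa(u_{K_i})\bigr|\le Cn^{-c}.$$
*If the MAC is $r$-local with $r\le n^{1/5}$, then $\frac1n\sum_iE\operatorname{dist}(\mathcal K(P_i),M)\le Cn^{-c}$.*

**Remark 4.** The state, the interleaver and the power law are all needed.

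(a) If the whole block is noiseless or useless, each with probability $1/2$, then $\mathcal K(P_i)=(\frac12,\frac12,1)$ for every $i$.

(b) If $\pi$ is fixed, the channel may compute the $U_i$ and add independent noise to each, with a non-uniform law of full support. Then no $\mu_i$ approaches an extremal.

(c) Suppose each input pair is erased independently with probability $1/2$. The synthetic erasure probabilities evolve by $z\mapsto z\pm z(1-z)$, so the mean of $z(1-z)$ retains at least a factor $3/4$ at each step. The last average in Corollary 3 is therefore at least $\frac14(3/4)^\ell$.

To prove Theorem 2 we follow the laws of whole words. For $Z\sim\nu$ on $G^N$ define
$$e_\nu(K)=\tfrac1NH(Z\bmod K),\qquad h(\nu)=\tfrac1NH(Z),$$
$$D_K(\nu)=2e_\nu(K)-h(\nu)+\log|K|,\qquad D(\nu)=\min_KD_K(\nu).$$
The key step is the following stability property.

**Lemma 5.** *Let $N$ be even, let $Z\sim\nu$ on $G^N$, and let $\pi$ be an independent uniform permutation. Put $S=(Z_\pi)^-$, $T=(Z_\pi)^+$ and $\Delta=|\frac2NH(S|\pi)-h(\nu)|$. There is a subgroup $\Theta$, a function of $(Z,\pi)$, such that the conditional law $\nu^-$ of $S$ given $(\pi,\Theta)$ satisfies*
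$$E\,D(\nu^-)\le C(\Delta+N^{-1/8}).$$

*Proof.* See Appendix A. ∎

Let $\nu^+$ be the conditional law of $T$ given $(\pi,S)$. We next construct a potential that contracts under $\nu\mapsto\nu^\pm$.

Let $0=\tau_0<\dots<\tau_R=\log|G|$ be the values of $\log|G/K|$, and put $\lambda_j=\tau_j-\tau_{j-1}$. Let $\check e_\nu$ be the lower convex envelope of the points $(\log|G/K|,\,e_\nu(K))$, and let $z_j$ be its slope on $[\tau_{j-1},\tau_j]$. Since $e_\nu(K)\ge\max\{0,h(\nu)-\log|K|\}$, we have $0\le z_1\le\dots\le z_R\le1$. A linear function has the same minimum over the points as over their convex hull, so
$$h(\nu)=\sum_j\lambda_jz_j,\qquad D(\nu)=\min_\tau\bigl[2\check e_\nu(\tau)-\tau\bigr]-h(\nu)+\log|G|=\sum_j\lambda_j\min\{z_j,1-z_j\}.\tag{1}$$
Fix $0<\eta\le1/4$, and set
$$w_j=\eta+(1-2\eta)z_j,\qquad\varphi(w)=\sqrt{w(1-w)},\qquad\Phi(\nu)=\sum_j\lambda_j\varphi(w_j).$$
By (1),
$$c\,(D(\nu)+\eta)\le\Phi(\nu)^2\le C\,(D(\nu)+\eta).\tag{2}$$

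**Lemma 6.** *There is a $\rho<1$, depending only on $G$, such that whenever $\eta\ge N^{-1/8}$,*
$$\tfrac12E[\Phi(\nu^-)+\Phi(\nu^+)]\le\rho\,\Phi(\nu)+C\sqrt\eta.$$

*Proof.* Let $\nu'$ be $\nu^-$ or $\nu^+$ according to a fair coin, with associated numbers $w_j'$. Write $\Phi=\Phi(\nu)$.

Given $\pi$, the pair $(S\bmod K,\,T\bmod K)$ is a bijective image of $Z\bmod K$. Hence $Ee_{\nu'}(K)\le e_\nu(K)$ for every $K$. Since $E\check e_{\nu'}$ is convex, it follows that
$$b_j:=E\check e_{\nu'}(\tau_j)-\check e_\nu(\tau_j)\le0.$$
Also $b_0=0$ and $b_R=-I(S;\Theta|\pi)/N\ge-C/N$. The numbers $\varphi'(w_j)$ are non-increasing and at most $C/\sqrt\eta$ in absolute value. Summation by parts gives
$$\sum_j\lambda_j\varphi'(w_j)E[w_j'-w_j]=(1-2\eta)\Bigl[\sum_{j<R}\bigl(\varphi'(w_j)-\varphi'(w_{j+1})\bigr)b_j+\varphi'(w_R)b_R\Bigr]\le C\sqrt\eta.$$

For $w,w'\in(0,1)$ and $y=|w'-w|$, direct calculation gives
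$$\varphi(w)+\varphi'(w)(w'-w)-\varphi(w')=\frac{\bigl(\sqrt{w(1-w')}-\sqrt{w'(1-w)}\bigr)^2}{2\varphi(w)}\ge\frac{y^2}{4\varphi(w)(2\varphi(w)^2+y)}.$$
The last expression is convex and increasing in $y$, and $\varphi(w_j)\le C\Phi$. With $x=\max_jE|w_j'-w_j|$, Jensen's inequality yields
$$E\Phi(\nu')\le\Phi+C\sqrt\eta-\frac{c\,x^2}{\Phi(\Phi^2+x)}.\tag{3}$$

It remains to bound $x$ from below. By (1),
$$\Delta\le E|h(\nu^-)-h(\nu)|+C/N\le C(x+\eta),\qquad D(\nu)\le ED(\nu^-)+Cx.$$
Lemma 5 and (2) now give $\Phi^2\le C_1(x+\eta)$ for a constant $C_1$. If $\Phi^2\ge2C_1\eta$, then $x\ge\Phi^2/(2C_1)$, and the last term of (3) is at least $c\Phi$. Otherwise $\Phi\le C\sqrt\eta$, and the claim again follows from (3). ∎

We now iterate. Generate the interleaver as $\pi=\pi_0\hat\pi_1\cdots\hat\pi_k$. Here the $\pi_t$ are independent uniform permutations of $n2^{-t}$ points, and $\hat\pi_t$ moves consecutive blocks of length $2^t$ according to $\pi_t$. The product is uniform. Define
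$$Z[\emptyset]=X,\qquad Z[s\pm]=(Z[s]_{\pi_t})^\pm\quad\text{for }|s|=t.$$
By induction, $(X_\pi)^s=Z[s]_{\pi_k}$ when $|s|=k$.

Let $\mathcal G_\emptyset=\sigma(Y)$, and let $\nu_s$ be the conditional law of $Z[s]$ given $\mathcal G_s$, where
$$\mathcal G_{s-}=\mathcal G_s\vee\sigma(\pi_t,\Theta_s),\qquad\mathcal G_{s+}=\mathcal G_s\vee\sigma(\pi_t,Z[s-]),$$
and $\Theta_s$ is the subgroup that Lemma 5 provides for $\nu_s$. Since $\pi_t$ is independent of $(\mathcal G_s,Z[s])$, Lemma 6 applies at every node.

Assume $k\le\ell/4$. All words then have length at least $n^{3/4}$, so we may take $\eta=n^{-3/32}$. Since $D\le C\Phi$, we obtain
$$2^{-k}\sum_{|s|=k}E\,D(\nu_s)\le C(\rho^k+n^{-3/64}).\tag{4}$$

Two things remain: to remove the auxiliary subgroups $\Theta$, and to free the minimizer in (4) from the interleaver. Put $N=n2^{-k}$. For $|s|=k$ define the homomorphism
$$\Lambda_{s,K}(x)=\bigl((x^{s'})_{s'<s},\;x^s\bmod K\bigr)$$
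and the random variables
$$\iota_{s,K}=-\log p(\Lambda_{s,K}(X_\pi)\mid Y,\pi),\qquad\delta_{s,K}=\frac{2\iota_{s,K}-\iota_{s,0}-\iota_{s,G}}N+\log|K|,$$
where $0$ is the trivial subgroup. Let $\mathcal F_s$ be generated by $Y$, the $\pi_t$, and the words $(X_\pi)^{s'}$ with $s'<s$.

**Lemma 7.** *Let $\Gamma$ take at most $e^b$ values, and let $\nu$ be the conditional law of $\Xi=(X_\pi)^s$ given $(\mathcal F_s,\Gamma)$. For every subgroup $K$ determined by $(\mathcal F_s,\Gamma)$,*
$$|E\delta_{s,K}-ED_K(\nu)|\le C(b+1)/N.$$

*Proof.* For a fixed $K$,
$$\delta_{s,K}=\log|K|+\tfrac1N\bigl[\log p(\Xi|\mathcal F_s)-2\log p(\Xi\bmod K|\mathcal F_s)\bigr].$$
If $\Gamma$ is added to the conditioning in both terms, the resulting variable has conditional mean $D_K(\nu)$ given $(\mathcal F_s,\Gamma)$. Each logarithm changes by a variable $Q$ with $EQ\le H(\Gamma)\le b$ and $Ee^{-Q}\le1$, so that $E|Q|\le b+2$. Summing these errors over all subgroups proves the claim. ∎

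We treat the two cases of Theorem 2 together. For a general source, let $\mathcal E=\sigma(X,Y)$ and $r=1$. For an $r$-local source, let $\mathcal E$ be trivial. A bar denotes conditional expectation given $\mathcal E$.

**Lemma 8.** *For $1\le p\le n$, $\;(E|\iota_{s,K}-\bar\iota_{s,K}|^p)^{1/p}\le Cr\sqrt{np}\,\log n$.*

*Proof.* See Appendix B. ∎

**Proposition 9.** *Let $k\le\ell/4$ and $r\le n^{1/5}$, and let $K_s$ minimize $\bar\delta_{s,K}$ over $K$. For a constant $c_1\in(0,1]$,*
$$2^{-k}\sum_{|s|=k}E\delta_{s,K_s}\le C2^{-c_1k}.$$

*Proof.* Let $K_s'$ minimize $D_K(\nu_s)$. Let $\Gamma$ list the at most $k$ subgroups $\Theta$ revealed along the path to $s$. Then $\mathcal F_s\vee\sigma(\Gamma)=\mathcal G_s\vee\sigma(\pi_k)$, and $D_K$ is unchanged by permuting coordinates. Lemma 7 therefore gives
$$E\delta_{s,K'_s}\le ED(\nu_s)+C(k+1)/N.$$
Since $K_s$ is $\mathcal E$-measurable,
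$$E\delta_{s,K_s}=E\bar\delta_{s,K_s}\le E\bar\delta_{s,K'_s}\le E\delta_{s,K_s'}+\sum_KE|\delta_{s,K}-\bar\delta_{s,K}|.$$
By Lemma 8, the last sum is at most $Cn^{7/10}(\log n)/N\le Cn^{-1/40}$. The claim follows from (4). ∎

*Proof of Theorem 2.* We may assume $k\le\ell/4$; for larger $k$, use $\lfloor\ell/4\rfloor$ and reduce $c$. Let $I_s$ be the interval of indices with prefix $s$, and put $K_i=K_s$ for $i\in I_s$. Then (i) and (ii) hold, and the $K_i$ are non-random in the local case.

Apply Lemma 7 with $\Gamma=K_s$. Let $\mu_i'$ be the law of $U_i$ given $(Y,\pi_0,\dots,\pi_k,U^{i-1},K_s)$. The symbols $(U_i)_{i\in I_s}$ are the transform of $\Xi$, and the transform commutes with reduction modulo a subgroup. The chain rule thus gives
$$\frac1N\sum_{i\in I_s}ED_{K_s}(\mu_i')\le ED_{K_s}(\nu)\le E\delta_{s,K_s}+C/N.$$
It also gives
$$\sum_{i\in I_s}E\,\mathrm{KL}(\mu_i'\|\mu_i)=I(K_s;\Xi\mid\mathcal F_s)\le C.$$
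Now (iii) follows from (D4), Pinsker's and Jensen's inequalities, and Proposition 9. ∎

*Proof of Corollary 3.* The map $\kappa$ is translation invariant and Hölder continuous, and $K_i$ is independent of $\pi$. Apply (iii) and Jensen's inequality. ∎

## IV. Rate of polarization

An average error of $n^{-c}$ per symbol is too large for coding. We now show that it can be made almost exponentially small, while the state stays small and the loss in rate stays polynomial. In this section constants may also depend on $\beta$.

**Theorem 10.** *Fix $0<\beta<1/2$. For every source there are subgroups $K_1,\dots,K_n$, which are functions of $(X,Y)$ alone and jointly take at most $\exp(Cn^{1/50})$ values, such that*
$$\frac1n\sum_iE\log|K_i|\le\frac1nH(X|Y)+Cn^{-c}.$$
*There are rules that estimate $U_i\bmod K_i$ from $(Y,\pi,U^{i-1},K_i)$, and the probability that any of the $n$ estimates is wrong is at most $C\exp(-n^\beta)$. If the source is $r$-local with $r\le n^{1/5}$, the $K_i$ can be taken non-random.*

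**Corollary 11.** *Every $r$-local two-user MAC over $\mathbb F_q$ with $r\le n^{1/5}$ has an interleaved polar code with sum rate at least $I(X;Y)/(n\log q)-Cn^{-c}$. Under successive cancellation decoding, its block error probability, averaged over the interleaver and the frozen symbols, is at most $C\exp(-n^\beta)$.*

The following lemma is a hard-decision version of the argument of Arıkan and Telatar [19].

**Lemma 12.** *Fix $\beta'<1/2$, and let $0<\epsilon<1$. There is a set of indices, depending only on $\beta',\epsilon,t$ and omitting at most a fraction $C(\epsilon^{1/4}+2^{-ct})$ of $\{1,\dots,2^t\}$, with the following property. Let a word of length $2^t$ over a finite Abelian group have i.i.d. entries, nonzero with probability at most $\epsilon$. For $i$ in the set, a word of least Hamming weight that matches its first $i-1$ transform symbols also matches the $i$th, except with probability $\exp(-2^{\beta't})$.*

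*Proof.* See Appendix C. ∎

We also use the usual type bound: the law of a uniformly permuted word of length $N$ is at most $(N+1)^{|G|}$ times the i.i.d. law with the same type.

*Proof of Theorem 10.* Choose $\beta'<1/2$ and $0<a\le1/50$ with $(1-2a)\beta'>\beta$. Put
$$k=\lfloor a\ell\rfloor,\qquad j=\lfloor c_1k/5\rfloor,\qquad\epsilon=2^{-j}.$$
Then $\epsilon\le Cn^{-c}$, $\epsilon^4N\ge n^{1-2a}$, and the bound in Proposition 9 is at most $C\epsilon^5$. Continue the factorization of $\pi$ to depth $k+j$. The receiver may sample the factors given $\pi$, and this extra randomness can be fixed at the end.

*Short lists.* Put $A_{s,K}=(\iota_{s,K}-\iota_{s,G})/N\ge0$. We have
$$\delta_{s,K}-A_{s,K}=\log|K|-(\iota_{s,0}-\iota_{s,K})/N.$$
The negative part of this variable has mean at most $1/N$, because a coset of $K^N$ has $|K|^N$ elements. Hence $EA_{s,K_s}$ averages to at most $C\epsilon^5$ over $s$. Moreover,
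$$\log|K|\le\delta_{s,K}+(\iota_{s,0}-\iota_{s,G})/N,\qquad\sum_sE(\iota_{s,0}-\iota_{s,G})=H(X|Y).$$
So $E\log|K_s|$ averages to at most $H(X|Y)/n+C\epsilon^5$.

Replace $K_s$ by $G$ whenever $\bar A_{s,K_s}>\epsilon^4$. By Markov's inequality, this raises the last average by at most $C\epsilon$.

Lemma 8 with $p=\sqrt n$ bounds the $p$-norm of $N(A_{s,K}-\bar A_{s,K})$ by $Cn^{19/20}\log n$, whereas $\epsilon^4N\ge n^{24/25}$. Hence, except with probability $Ce^{-\sqrt n}$, we have $A_{s,K_s}\le2\epsilon^4$ for all $s$.

In that case $v=Z[s]\bmod K_s$ belongs to a list of at most $e^{2\epsilon^4N}$ words, namely those of conditional probability at least $e^{-2\epsilon^4N}$. The receiver forms this list from $K_s$, $Y$, the earlier words $Z[s']$, and $\pi_0,\dots,\pi_{k-1}$. Given $X$, $Y$ and these permutations, both $v$ and the list are fixed, and the remaining permutations are still independent and uniform.

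*Sparse errors.* Set $K_i=G$ on the two sub-blocks of $I_s$ reached by $j$ minus signs and by $j$ plus signs. After the first of them, the receiver knows $Z[s{-}\cdots{-}]$. It chooses the first word $\hat v$ of the list that is consistent with this modulo $K_s$.

Consider a word of the list whose difference from $v$ has no symbol in more than $(1-\epsilon^2)N$ positions. For it to be consistent, $\epsilon N$ signed sums over disjoint blocks of the permuted difference must vanish. By the type bound, this has probability at most $(N+1)^{|G|}(1-\epsilon^2)^{\epsilon N}$. A union bound over the lists and over $s$ gives
$$2^k(N+1)^{|G|}e^{2\epsilon^4N-\epsilon^3N}\le Ce^{-\sqrt n}.$$
Outside this event, $\hat v-v$ is a constant word plus a word with at most $\epsilon^2N$ nonzero entries.

A minus step annihilates constant words. So for each remaining $s'\in\{-,+\}^j$, the receiver knows $Z[ss']\bmod K_s$, of length $\epsilon N$, up to an error word with at most a fraction $\epsilon$ of nonzero entries.

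*Correction.* The error word is independent of $\pi_{k+j}$, which permutes it uniformly. The receiver obtains its earlier transform symbols from $U^{i-1}$. Apply Lemma 12 with $2^t=\epsilon N$. Put $K_i=K_s$ at the indices that the lemma selects, and $K_i=G$ at the others. By the type bound, the total error probability of this stage is at most
$$n(n+1)^{|G|}\exp(-n^{(1-2a)\beta'})\le C\exp(-n^\beta).$$
The indices set to $G$ in the last two stages form a fraction at most $C(\epsilon^{1/4}+2^{-ct})\le Cn^{-c}$. Finally, all the $K_i$ are determined by the $2^k$ subgroups $K_s$, which are $\mathcal E$-measurable. ∎

*Proof of Corollary 11.* If $K_i=G$, freeze both users' symbols. If $K_i=0$, freeze neither. If $K_i$ is a line, freeze a coordinate whose projection is injective on $K_i$. Frozen symbols are uniform and known to the receiver. Then $U_i$ is determined by its frozen part and $U_i\bmod K_i$, and it carries $\log_q|G/K_i|$ information symbols. This gives the rate.

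Let $B$ be the event that some estimate in Theorem 10 is wrong. Its conditional probability given $Y$, $\pi$, $U^{i-1}$ and the frozen part of $U_i$ is a martingale in $i$. It therefore reaches $1/2$ with probability at most $2\Pr(B)$. While it is below $1/2$, the most likely value of $U_i$ is the one supplied by the estimate. So successive cancellation fails with probability at most $3\Pr(B)$. ∎

## V. Discussion

With a random interleaver, the list of extremal channels and the polynomial approach to them require no assumption on the memory. Memory enters only through the law of the state. For two users, the synthetic MACs have, asymptotically, the rate constraints of mixtures of the five extremals.

Several questions remain. Our exponent $c$ is small, depends on $G$, and has not been optimized. Can memory make the best exponent worse than it is for memoryless channels? Encoding takes $O(n\log n)$ operations, but computing the posteriors of an interleaved channel with memory may be expensive, and we give no complexity bound for decoding. Lastly, the sum rate is approached, but the loss of part of the dominant face observed in [2] is not removed.

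## Appendix A: Proof of Lemma 5

Put $m=N/2$, $L=\lceil\sqrt N\rceil$, $J=\{1,\dots,m-L\}$ and $\varepsilon=\Delta+N^{-1/8}$. Write $\xi=Z_\pi$, so that $S_j=\xi_{2j-1}-\xi_{2j}$ and $T_j=\xi_{2j}$. Replacing $\pi$ by its composition with a fixed permutation of the positions does not change its law. All symmetry statements below refer to this.

*Step 1: pinning.* Let $\mathcal P_p$ be generated by $\pi$ and the last $p$ entries of $\xi$. Put
$$\mathcal C_p=\mathcal P_p\vee\sigma(S_3,\dots,S_{m-L}),\qquad f(p)=H(\xi_1|\mathcal C_p).$$
The function $f$ is non-increasing and lies in $[0,\log|G|]$. By symmetry among the first four and the last $2L$ positions, for $p<L$,
$$\sum_{i=1}^4H(\xi_i|\mathcal C_p)-H(\xi_1,\dots,\xi_4|\mathcal C_p)=4f(p)-\sum_{i=0}^3f(p+i)\le3\bigl(f(p)-f(p+3)\bigr).$$
Summing over $0\le p<L$, we find a $p$ for which the left side is at most $9\log|G|/L$. Fix this $p$ and drop it from the notation.

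Let $\alpha_1,\dots,\alpha_4$ be the conditional laws of $\xi_1,\dots,\xi_4$ given $\mathcal C$. They are exchangeable. By Pinsker's inequality, the conditional joint law of $\xi_1,\dots,\xi_4$ is within expected distance $CL^{-1/2}$ of their product.

For $j\in J$, let $\mathcal B_j=\mathcal P\vee\sigma(S_i:i\in J\setminus\{j\})$, and let $\sigma_j$ be the law of $S_j$ given $\mathcal B_j$. If a joint law is within $\gamma$ of a product, then the conditional law of one component given the other is within expected distance $2\gamma$ of the corresponding factor. Applying this to $(S_1,S_2)$ given $\mathcal C$, we get
$$E\|\sigma_1-\alpha_1\ominus\alpha_2\|+E\|\sigma_2-\alpha_3\ominus\alpha_4\|\le CL^{-1/2}.\tag{5}$$

*Step 2: the entropy gain.* Put $a=EH(\alpha_1)$, $b=EH(\sigma_1)$ and $\bar d=E\,d(\alpha_1,\alpha_2)$. By (5) and (D5),
$$|b-a-\bar d|\le CN^{-1/8}.$$
Let $h^-=H(S|\pi)/m$ and $h^+=H(T|\pi,S)/m$. Their mean is $h(\nu)$, so $|h^--h^+|=2\Delta$.

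By symmetry among the pairs in $J$,
$$mh^-\ge H(S_J|\mathcal P)\ge\sum_{j\in J}H(S_j|\mathcal B_j)=|J|\,b,$$
and
$$mh^+\le CL+|J|\,H(\xi_2|\mathcal P,S_J).$$
Also
$$H(\xi_2|\mathcal P,S_J)\le H(\xi_1,\xi_2|\mathcal C)-H(S_1|\mathcal C)\le2a-b.$$
Thus $h^-\ge b-CN^{-1/8}$ and $h^+\le b-2\bar d+CN^{-1/8}$. It follows that
$$\bar d\le C\varepsilon,\qquad h^-\le b+C\varepsilon.\tag{6}$$

*Step 3: a common subgroup.* By (D1), there is a random subgroup $K$ with $D_K(\alpha_1)\le Cd(\alpha_1,\alpha_2)$. The triangle inequality and exchangeability give $ED_K(\alpha_i)\le C\bar d$ for all four $i$. Then (D2), (D5), (5) and (6) give
$$E[D_K(\sigma_1)+D_K(\sigma_2)]\le C\varepsilon.$$

Let $\Theta_j$ minimize $D_{K'}(\sigma_j)$ over $K'$, with ties broken in a fixed order. For $j=1,2$, (D3) shows that $\Theta_j\ne K$ forces $D_K(\sigma_j)\ge\frac12\log2$. Hence $\Pr(\Theta_1\ne\Theta_2)\le C\varepsilon$. Set $\Theta=\Theta_1$. By symmetry,
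$$ED_{\Theta_j}(\sigma_j)\le C\varepsilon,\qquad\Pr(\Theta\ne\Theta_j)\le C\varepsilon\qquad\text{for all }j\in J.\tag{7}$$
By (6), (7) and (D2),
$$H(S|\pi,\Theta)\le m\bigl(E\log|\Theta|+C\varepsilon\bigr).\tag{8}$$

*Step 4: conditioning on $\Theta$.* Since $\Theta$ depends on $S_j$, some care is needed to keep the loss linear in $\varepsilon$. For a nonnegative measure $\lambda$ on $G$, define
$$\Psi_K(\lambda)=\sum_{Q\in G/K}\lambda(Q)\,\mathrm{KL}\bigl(\lambda(\cdot|Q)\,\|\,u_Q\bigr).$$
Then $\Psi_K(\lambda)\le\lambda(G)\log|G|$, and $\Psi_K(\alpha)\le D_K(\alpha)$ for every law $\alpha$. We claim that
$$\Psi_K(\lambda')\le C\bigl(\Psi_K(\lambda)+\lambda(G)-\lambda'(G)\bigr)\qquad\text{whenever }0\le\lambda'\le\lambda.\tag{9}$$
Fix a coset $Q$ with $\lambda'(Q)>0$, and let $\gamma,\gamma'$ be the conditional laws of $\lambda,\lambda'$ on it. Put $\theta=1-\lambda'(Q)/\lambda(Q)$, so that $\|\gamma-\gamma'\|\le2\theta$. The $\chi^2$ bound and Pinsker's inequality give
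$$\mathrm{KL}(\gamma'\|u_Q)\le|G|\,\|\gamma'-u_Q\|^2\le4|G|\,\mathrm{KL}(\gamma\|u_Q)+8|G|\theta.$$
Multiplying by $\lambda'(Q)\le\lambda(Q)$ and summing over $Q$ proves (9).

Now let $\lambda_K(x)=\Pr(S_j=x,\Theta=K\mid\mathcal B_j)\le\sigma_j(x)$. The subgroup $\Theta_j$ is $\mathcal B_j$-measurable. Use (9) for $K=\Theta_j$, and the bound by total mass for every other $K$. By (7),
$$E\log|\Theta|-H(S_j\mid\mathcal B_j,\Theta,S_j\bmod\Theta)=E\sum_K\Psi_K(\lambda_K)\le C\varepsilon.$$
The chain rule then gives
$$H(S\mid\pi,\Theta,S\bmod\Theta)\ge H(S_J\mid\mathcal P,\Theta,S_J\bmod\Theta)-CL\ge m\bigl(E\log|\Theta|-C\varepsilon\bigr).$$
Combining this with (8),
$$ED(\nu^-)\le ED_\Theta(\nu^-)=E\log|\Theta|+\frac{H(S|\pi,\Theta)-2H(S\mid\pi,\Theta,S\bmod\Theta)}m\le C\varepsilon.\qquad∎$$

## Appendix B: Proof of Lemma 8

Write $\iota=\iota_{s,K}$ and $\Lambda=\Lambda_{s,K}$. For $W\subset\{1,\dots,n\}$, let
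$$\iota^W=-\log p(\Lambda(X_\pi)\mid Y,\pi,X_W).$$
By Bayes' rule,
$$\iota-\iota^W=\log p(X_W\mid\Lambda(X_\pi),Y,\pi)-\log p(X_W\mid Y,\pi).$$
Each of the two conditional probabilities is below $e^{-y}$ with probability at most $|G|^{|W|}e^{-y}$. Since $\sum_Wn^{-|W|}\le e$, the event
$$B_t=\bigl\{|\iota-\iota^W|\le|W|\log(n|G|)+t\ \text{ for all }W\bigr\}$$
has probability at least $1-Ce^{-t}$.

For a general source, condition on $(X,Y)$ and take $\omega=(\pi^{-1}(j))_j$ as the sample point. For a local source, discard the outputs with empty $\partial a$, and assign each other output $a$ to an index in $\partial a$. Let $\zeta_j$ be the independent noise that generates the outputs assigned to $j$. The sample point $\omega$ then consists of the values $\pi^{-1}(j)$ and the pairs $(X_j,\zeta_j)$. Use the Hamming distance on these coordinates.

If $\omega,\omega'$ are at distance $d$, we claim that $\iota^W(\omega)=\iota^W(\omega')$ for some $W$ with $|W|\le rd$. Put in $W$ every $j$ at which $\pi^{-1}(j)$ differs, and the neighborhood of every $j$ at which $(X_j,\zeta_j)$ differs.

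The conditional law of $X_{W^c}$ given $(Y,X_W)$ is the same at both points. In the general case this is immediate. In the local case that law involves only outputs with $\partial a\not\subset W$, and their sets $\partial a$ contain no changed pair. Next, $e^{-\iota^W}$ is the probability under this law of a coset containing the realized $X_{W^c}$. The corresponding subgroup is the kernel of $x\mapsto\Lambda(x_\pi)$ on words that vanish on $W$. This map is the same for both permutations, which proves the claim.

With $L=2r\log(n|G|)$, it follows that $|\iota(\omega)-\iota(\omega')|\le Ld+2t$ on $B_t$. Hence
$$f(\omega)=\inf_{\omega'\in B_t}\bigl[\iota(\omega')+L\operatorname{dist}(\omega,\omega')\bigr]$$
is $L$-Lipschitz and lies in $[\iota-2t,\iota]$ on $B_t$. The bounded differences inequality for independent variables and uniform permutations [20] states that such an $f$ deviates from its mean by more than $CL\sqrt{nt}$ with probability at most $2e^{-t}$.

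Let $\iota'$ be a conditionally independent copy of $\iota$ given $\mathcal E$. For all $t\ge1$ we obtain
$$\Pr\bigl(|\iota-\iota'|>CL\sqrt{nt}+2t\bigr)\le Ce^{-t}.$$
Integration gives $(E|\iota-\iota'|^p)^{1/p}\le C(L\sqrt{np}+p)$. Jensen's inequality completes the proof. ∎

## Appendix C: Proof of Lemma 12

Let $s$ be the string of signs of the index $i$. Let $m_s(a)$ be the least weight of a word whose first $i-1$ transform symbols match those of the given word and whose $i$th differs from it by $a$. Put
$$R_s=\min_{a\ne0}m_s(a)-m_s(0),\qquad z_s=E\,\epsilon^{R_s/2}.$$
The decision is correct if $R_s>0$, so its error probability is at most $z_s$. At length one, $R=1$ for a zero entry and $R=-1$ otherwise. Thus $z_\emptyset\le2\sqrt\epsilon$.

Let $m',m''$ and $R',R''$ belong to the two independent halves of a word. Then
$$m_{s-}(a)=\min_b\,[m'(a+b)+m''(b)],\qquad m_{s+}(a)=m'(a)+m''(a).$$
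Consequently $R_{s-}\ge\min\{R',R'',R'+R''\}$ and $R_{s+}\ge R'+R''$, so that
$$z_{s-}\le2z_s+z_s^2,\qquad z_{s+}\le z_s^2.$$

Define $\zeta_\emptyset=2\sqrt\epsilon$, $\zeta_{s-}=3\zeta_s$ and $\zeta_{s+}=\zeta_s^2$. Then $z_s\le\zeta_s$ along any path on which $\zeta$ stays below $1$. Choose $\beta''\in(\beta',1/2)$, and then $\theta\le1/16$ such that
$$1-\frac{\log3}{\log(1/\theta)}\ge2^{\beta'-\beta''}.$$
Since $\sqrt3+\frac14<2$, the process $\sqrt\zeta$ is a supermartingale under random signs until $\zeta$ exceeds $\theta$. So $\zeta$ exceeds $\theta$ on at most a fraction $\sqrt{\zeta_\emptyset/\theta}\le C\epsilon^{1/4}$ of the paths.

On the other paths, $\log(1/\zeta)$ starts above $1$. It doubles at each plus sign and is multiplied by at least $2^{\beta'-\beta''}$ at each minus sign. All but a fraction $2^{-ct}$ of the paths have at least $\beta''t$ plus signs. On the paths with both properties, $\log(1/\zeta_s)\ge2^{\beta't}$. These paths form the required set. ∎
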